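# When Linearly Stable Subspace Identification Needs 2n+1 Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2023) showed that $n$ domain-specific latent variables are subspace identifiable from $n+1$ domains under a rank condition, whereas the standard component-wise theory asks for $2n+1$. We determine what this saving costs. Consider fitted models with $\beta$ bounded derivatives that match every domain to Kullback–Leibler divergence $\varepsilon^2$, and measure their subspace error on a large bounded window. Let at least one latent be invariant, and let the domains change the locations and scales of the others. We assume that the base densities have nondegenerate critical points and that their scores have the same power order in both tails, as Gaussian and logistic densities do. For almost every such design with $n+k$ domains, $1\le k\le n$, the rank condition fails and the worst-case error has exact order $\varepsilon^{(k+2\beta)/(k+2\beta+2)}$. The rank condition holds, and the error has order $\varepsilon$, precisely from $2n+1$ domains onward. For these designs, the same threshold separates the sample complexities of recovery in the uniform norm. The obstruction is topological and has a form that needs no genericity: each latent whose score contrast reverses direction costs one extra domain.

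## 1 Introduction

Identification theory for multi-source domain adaptation starts from observations $\mathbf x=g(z_s,z_c)$ collected in $U$ domains. The law of $z_s\in\mathbb R^n$ changes with the domain, and the law of $z_c$ does not. A fitted model produces estimates $(\hat z_s,\hat z_c)$, and it identifies the changing subspace if $z_s$ is a function of $\hat z_s$. Li et al. [1] proved that every exact fit does so, provided a matrix of first derivatives of the log-densities has full column rank everywhere. This is possible with $n+1$ domains. The second-order condition used for component-wise identification [2, 3] requires $2n+1$.

The simulation in [1] raises a question that this theory does not answer. It has $n=2$ and reports the error of regressing $z_s$ on $\hat z_s$. That error continues to fall after $n+1=3$ domains, and levels off at $2n+1=5$. Is there a reason for the component-wise count to govern the accuracy of subspace identification?

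We show that there is. Let $\omega(\varepsilon)$ be the largest regression error, on a large bounded window, among fits that match every domain to divergence $\varepsilon^2$. For bi-Lipschitz fits and almost every location–scale design of the kind described in the abstract, we prove

$$
\omega(\varepsilon)\asymp
\begin{cases}
1, & U\le n,\\
\varepsilon^{(U-n+2)/(U-n+4)}, & n+1\le U\le 2n,\\
\varepsilon, & U\ge 2n+1.
\end{cases}
$$

Thus $n+1$ domains do identify the subspace, but with exponent $3/5$. Every further domain improves the exponent until there are $2n+1$.

The argument has three parts. First, the Borsuk–Ulam theorem forces the rank to drop when $U\le 2n$. Second, near the points where it drops, small rotations mix changing and invariant variables while barely altering any domain. Third, a maximal-function estimate shows that no admissible fit does worse than these rotations, up to a constant. This last step covers all admissible fits, including those far from the true model. Appendix D discusses earlier work and the origins of the tools.

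## 2 Measuring Subspace Identification

### 2.1 Data Generation Process

We use the two-block process of [1]. Write $z=(z_s,z_c)\in\mathbb R^n\times\mathbb R^{n_c}$, with $n,n_c\ge1$ and $d=n+n_c$. The domains are $u=0,\dots,U-1$, and $g$ is a smooth invertible mixing function. We assume throughout:

- **A1 (Smooth and Positive Density).** The latent law $P_u$ has a $C^\infty$ positive density $p_u$ on $\mathbb R^d$.
- **A2 (Conditional Independence).** The coordinates are independent in each domain, and $p_u(z)=p_c(z_c)\prod_{i\le n}p_{u,i}(z_i)$.

Define the log-likelihood ratios and their Jacobian by

$$
r(z_s)=\Big(\log\frac{p_u}{p_0}\Big)_{u=1}^{U-1},\qquad
W(z_s)=Dr(z_s)=\big[T_1(z_1)\ \cdots\ T_n(z_n)\big].
$$

We call the column $T_i$ the *score contrast* of latent $i$. The *degenerate set* is $\Sigma=\{z_s:\operatorname{rank}W(z_s)<n\}$. The third assumption of [1], which we do not impose, can be written as follows.

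- **A3 (Linear Independence).** $\Sigma$ is empty.

### 2.2 Approximate Fits and Their Error

A *fit* is a second model $(\hat g,\hat p_u)$ with the same block dimensions that satisfies A1 and A2. Put $e=(e_s,e_c)=\hat g^{-1}\circ g$ and $h=(h_s,h_c)=e^{-1}$, so that $\hat z=e(z)$. Fix an integer $\beta\ge1$ and a number $L>1$. The fit is *admissible* if $e$ is a smooth diffeomorphism of $\mathbb R^d$ with

$$
\|D^je\|_\infty\le L,\qquad \|D^je^{-1}\|_\infty\le L\qquad(1\le j\le\beta).\tag{1}
$$

The norms are operator norms, so $\beta=1$ means that $e$ is $L$-bi-Lipschitz.

Let $Q_u$ have density $q_u=(\hat p_u\circ e)|\det De|$. Since $g$ is invertible, $\mathrm{KL}(P_u\|Q_u)$ is the divergence between the true and fitted laws of the observations.

Fix a window $K=[-R,R]^d$ with $R\ge3$. The population version of the regression metric of [1], restricted to $K$, is

$$
\mathrm{RMSE}(e)=\inf_\psi\Big(\mathbb E_{P_0}\big[\mathbf 1_K(z)\,|z_s-\psi(e_s(z))|^2\big]\Big)^{1/2},
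$$

where $\psi$ ranges over measurable maps. We study

$$
\omega(\varepsilon)=\sup\Big\{\mathrm{RMSE}(e):\ \text{the fit is admissible and }\max_u\mathrm{KL}(P_u\|Q_u)\le\varepsilon^2\Big\}.
$$

Rates refer to $\varepsilon\to0$. Constants $c,C>0$, including those in $\asymp$, may depend on the true model and on $R,L,\beta$, but never on the fit. For $U=n+k$ with $k\ge1$, put

$$
\theta_k=\frac{k+2\beta}{k+2\beta+2}.
$$

## 3 Stability of Subspace Identification for Latent Variables

We start with a lower bound that holds without any genericity. Say that latent $i$ *reverses* if

$$
T_i(t^+)=-\lambda T_i(t^-)\quad\text{for some }t^-<t^+\text{ and }\lambda>0.
$$

This holds for all location–scale shifts of a density that is exactly exponential in both tails. It also holds for von Mises tilts, whose log-ratios are $a_u\cos(t-b_u)$ up to constants.

**Theorem 1 (Lower Bound).** *Let $U=n+k$ with $1\le k\le n$. Suppose that one of the following holds.*

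*(a) At least $k$ latents reverse.*

*(b) $k=1$, and for some $i$ each $\log(p_{u,i}/p_{0,i})$ has equal finite limits at $+\infty$ and $-\infty$.*

*Then A3 fails, and $\omega(\varepsilon)\ge c\,\varepsilon^{\theta_k}$ for every sufficiently large $R$.*

**Proof sketch.** In case (a), freeze $n-k$ coordinates. Modulo their columns, the $k$ reversing columns define an odd map $S^{2k-1}\to\mathbb R^{2k-1}$, which must vanish somewhere. Hence $\Sigma$ projects onto $n-k$ coordinates. We pack its $\delta$-neighborhood with small balls and rotate a null direction of $W$ into $z_c$ inside each. Latent values move by order $\delta^\beta$, while log-densities move by only $O(\delta^{\beta+1})$. Appendix A has the full proof.

Case (b) includes all location–scale shifts of a Student $t$ latent with fixed degrees of freedom.

If $q$ latents reverse, both A3 and the linear rate require at least $n+q+1$ domains. This count is sharp. Take $p_0$ standard Gaussian, and add one domain for each of the tilts $\exp(\cos z_i)$ and $\exp(\sin z_i)$ with $i\le q$, and $\exp(z_i)$ with $q<i\le n$. Then $q$ latents reverse, $U=n+q+1$, and $W$ has orthonormal columns. Theorem 2 below gives $\omega(\varepsilon)\asymp\varepsilon$.

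The obstruction also applies to the four-block model of [1]. There the domain–label pairs serve as domains, and Assumption A6 is the rank condition with exactly $n_1+n_2+n_3+1$ pairs.

**Corollary 1.1.** *In the four-block model, A6 cannot hold if one of the $n_1+n_2+n_3$ changing latents reverses. If $q$ of the $n_1$ latents that depend only on the domain reverse, then the rank condition fails whenever $U\le n_1+q$, however many classes there are.*

**Proof.** The first claim is Theorem 1(a) with $k=1$. For the second, those $n_1$ columns are dependent at some point, by Theorem 1(a) if $U>n_1$ and by dimension otherwise. Adding classes only repeats their rows. ∎

For the matching upper bound we allow the rank to drop, provided it drops transversally. Call the model *regular* if, at every $\zeta\in\Sigma$, the linear map

$$
\mathbb R^n\to\operatorname{Hom}\big(\ker W(\zeta),(\operatorname{im}W(\zeta))^\perp\big),\qquad
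y\mapsto\Pi\,DW(\zeta)[y]\big|_{\ker W(\zeta)}\tag{2}
$$

is onto. Here $\Pi$ is the orthogonal projection onto $(\operatorname{im}W(\zeta))^\perp$. Equivalently, $W$ is transversal to each manifold of matrices of fixed rank.

**Theorem 2 (Exact Rate).** *Let the model be regular, with $U=n+k$ and $k\ge1$. If A3 holds, then $\omega(\varepsilon)\asymp\varepsilon$. If A3 fails, then $k\le n$, and $\omega(\varepsilon)\asymp\varepsilon^{\theta_k}$ for every sufficiently large $R$.*

**Proof sketch.** A good fit nearly determines $r(z_s)$ from $\hat z_s$. We cannot simply invert $r$, because it can take the same value at distant points. However, a continuous encoder cannot switch between such points without creating a region of mismatch. This bounds the regression residual, weighted by the smallest singular value of $W$, by the maximal function of the mismatch. Smoothness then controls the residual near $\Sigma$. Appendix B gives the details.

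We now combine the two ideas for location–scale shifts.

**Theorem 3 (Location–Scale Shifts).** *Fix smooth positive densities $f_1,\dots,f_n$, with scores $\varphi_i=-f_i'/f_i$, and assume:*

- ***L1 (Location–Scale Design).** $p_{u,i}(t)=a_{ui}f_i(a_{ui}t+b_{ui})$, with $a_{ui}>0$ and $b_{ui}\in\mathbb R$.*
- ***L2 (Nondegenerate Critical Points).** $\varphi_i$ and $\varphi_i'$ have no common zero.*
- ***L3 (Matching Tails).** $\varphi_i(t)\sim\pm c_i^\pm|t|^{\nu_i-1}$ as $t\to\pm\infty$, for some $\nu_i,c_i^+,c_i^->0$.*

*For Lebesgue-almost every design $(a_{ui},b_{ui})$, A3 holds if and only if $U\ge2n+1$. For these designs and every sufficiently large $R$,*

$$
\omega(\varepsilon)\asymp
\begin{cases}
1,&U\le n,\\
\varepsilon^{\theta_{U-n}},&n+1\le U\le2n,\\
\varepsilon,&U\ge2n+1.
\end{cases}
$$

**Proof sketch.** L2 makes almost every design regular. L3 makes every latent reverse between $-\infty$ and $+\infty$. With $2n$ domains, the Borsuk–Ulam theorem gives a degenerate point in $[-\infty,\infty]^n$, and a dimension count shows that it is finite for almost every design. Removing domains keeps it degenerate. See Appendix C.

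L2 and L3 hold for Gaussian and logistic densities, and for finite Gaussian mixtures with nondegenerate critical points. The qualifier "almost every" is needed, since Gaussian mean shifts with exactly constant variances can satisfy A3 with $n+1$ domains.

The threshold also limits what any estimator can achieve. Let $\mathcal G$ be the set of smooth diffeomorphisms $g$ of $\mathbb R^d$ that satisfy (1) and $|g(0)|\le L$. Suppose the latent laws are known and $g\in\mathcal G$ is unknown. We observe $N$ independent pairs $(u,g(z))$, with $u$ uniform and $z\sim P_u$. An estimator returns $\hat g\in\mathcal G$, and its *uniform error* is

$$
\inf_\psi\sup_{z\in K}|z_s-\psi(e_s(z))|,\qquad e=\hat g^{-1}\circ g.
$$

**Corollary 3.1 (Sample Complexity).** *Fix a design and a sufficiently large window as in Theorem 3.*

*(a) If $U\le2n$, then for every estimator and all large $N$, there is a $g\in\mathcal G$ under which the uniform error is at least $cN^{-\beta/(2\beta+d+2)}$ with probability at least $1/4$.*

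*(b) If $U\ge2n+1$, some estimator has uniform error at most $C(\log N/N)^{\beta/(2\beta+d)}$ with probability tending to one, uniformly over $\mathcal G$.*

The two rates differ by a power of $N$. The proof is in Appendix C.

## 4 Comparison with the Reported Simulation

The table places the errors reported in [1, Table 1] next to the exponents of Theorem 3 for $n=2$ and $\beta=1$.

| Number of domains | 2 | 3 | 4 | 5 | 6 | 8 |
|---|---|---|---|---|---|---|
| RMSE reported in [1] | 0.1272 | 0.0669 | 0.0582 | 0.0441 | 0.0439 | 0.0433 |
| Exponent of $\omega$ | 0 | 3/5 | 2/3 | 1 | 1 | 1 |

Both rows improve up to five domains and then level off. The comparison is qualitative. That experiment uses Gaussian mixtures that need not satisfy L1, and it measures particular trained models, whereas $\omega$ is a worst case.

## 5 Conclusion

Under L1–L3 and for almost every design, the reduction from $2n+1$ to $n+1$ domains preserves exact subspace identification but loses linear stability. The exponent is determined at every intermediate number of domains, and no finite smoothness bound on the fit removes the loss.

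**Limitation:** The upper bounds concern bounded windows, and the required window and the constants depend on the design. For Student $t$ latents we do not decide whether A3 must fail when $n+2\le U\le2n$. Corollary 3.1 separates the two sample complexities, but we do not prove that the rate in part (a) is attained.

## Appendix A Proof of the Lower Bound

The density $p_0$ is bounded above and below on $K$. We may therefore compute RMSE with Lebesgue measure, at the cost of a constant.

### A.1 Local Rotations

**Lemma 4.** *Let $e$ be an $L$-bi-Lipschitz diffeomorphism, and put $\rho=1/(4L^2)$. Suppose $G:\mathbb R^d\to\mathbb R^n$ vanishes outside $B(z_0,\rho)$, where $B(z_0,1)\subset K$. For every measurable $\phi$,*

$$
\|G\|\le C\,\|G-\phi\circ e_s\|,
$$

*both in $L^2(K)$ and in the supremum norm on $K$.*

**Proof.** Work in the coordinates $\hat z=e(z)$, which change $L^2$ norms by a bounded factor. There $G$ vanishes outside $B=B(e(z_0),L\rho)$. Translate $B$ by $3L\rho$ along a $\hat z_c$-axis to get a disjoint ball $B'$. Both balls lie in $e(K)$, because $4L^2\rho=1$.

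The function $\phi(\hat z_s)$ is invariant under this translation, and $G=0$ on $B'$. Hence $\|\phi\|_B=\|G-\phi\|_{B'}$. The triangle inequality on $B$ finishes the proof. ∎

Call $\Sigma$ *$k$-thick* if some bounded part of it contains at least $c\delta^{-(n-k)}$ points that are $\delta$-separated, for all small $\delta$.

**Lemma 5.** *(a) Every model has $\omega(\varepsilon)\ge c\varepsilon$.*

*(b) If $U\le n$, then $\omega(0)>0$.*

*(c) If $\Sigma$ is $k$-thick, then $\omega(\varepsilon)\ge c\varepsilon^{\theta_k}$ for all sufficiently large $R$.*

**Proof.** The marginal distribution functions of $P_0$ give a chart $\chi=(\chi_s(z_s),\chi_c(z_c))$ in which $P_0$ is Lebesgue measure. Fix a smooth $\eta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$.

For a unit vector $y\in\mathbb R^n$, let $O_y(\alpha)$ be the rotation by angle $\alpha$ in the plane spanned by $(y,0)$ and the first invariant axis. For a center $\xi_0$, a radius $\delta$ and $0<\alpha\le1$, define

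$$
\Phi(\xi)=\xi_0+O_y\big(\alpha\,\eta(|\xi-\xi_0|/\delta)\big)(\xi-\xi_0).
$$

This map rotates each sphere about $\xi_0$ rigidly. It is therefore a volume-preserving diffeomorphism, equal to the identity outside $B(\xi_0,\delta)$. By scaling,

$$
\|D^j(\Phi^{\pm1}-\mathrm{id})\|_\infty\le C\alpha\delta^{1-j}\qquad(0\le j\le\beta).\tag{3}
$$

It moves the changing coordinates only in the direction $y$, by at most $\alpha\delta$. The mean square of this displacement over the ball has order $\alpha^2\delta^2$.

Apply such maps in disjoint balls of radius $\delta$ and total volume $V$, and call the result $\Phi$ again. We take the balls so that their preimages under $\chi$ lie in one ball $B(z_0,\rho)$ as in Lemma 4. Define a fit by

$$
e=\chi^{-1}\circ\Phi\circ\chi,\qquad \hat p_u=p_u .
$$

By (3) and $L>1$, it is admissible whenever $\alpha\le c\delta^{\beta-1}$ with $c$ small.

Apply Lemma 4 with $G=e_s(z)-z_s$ and $\phi=\mathrm{id}-\psi$. This gives

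$$
\mathrm{RMSE}(e)^2\ge c\,\alpha^2\delta^2V.\tag{4}
$$

Since $e$ preserves $P_0$, we have $q_0=p_0$ and

$$
\log(q_u/p_u)=r_u(e_s(z))-r_u(z_s).
$$

Suppose that on each ball the derivative of $r\circ\chi_s^{-1}$ in that ball's direction $y$ has norm at most $\gamma\le C$. Then $|\log(q_u/p_u)|\le\gamma\alpha\delta$ on the balls, and $q_u=p_u$ elsewhere. From $\mathrm{KL}(P\|Q)\le\int(p-q)^2/q$ we get

$$
\max_u\mathrm{KL}(P_u\|Q_u)\le C\gamma^2\alpha^2\delta^2V.\tag{5}
$$

*(a)* Use one fixed ball and $\alpha=c\varepsilon$.

*(b)* The rank of $W$ is always less than $n$, and it is constant on some open set near the origin. The rank theorem gives local coordinates $\xi_1,\dots,\xi_n$ in which $r$ does not depend on $\xi_n$. Replace $\xi_n$ by the integral, with respect to $\xi_n$, of the $P_0$-density of these coordinates. The law of $z_s$ becomes Lebesgue measure, and $r$ still does not depend on the last coordinate. Use this chart as $\chi_s$, with one small ball and $y$ along the last axis. Then $\gamma=0$ in (5), while the right side of (4) is positive.

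*(c)* Take $R$ so large that the bounded part of $\Sigma$ lies in $[-R+2,R-2]^n$. By thickness and the pigeonhole principle, some ball of radius $\rho/4$ contains a $C\delta$-separated subset of this part with $\asymp\delta^{-(n-k)}$ points. Pair these with a $C\delta$-separated set of $\asymp\delta^{-n_c}$ points satisfying $|z_c|\le\rho/4$. The images of the pairs under $\chi$ are centers of disjoint $\delta$-balls, with $V\asymp\delta^k$.

At each center choose $y$ in the kernel of $D(r\circ\chi_s^{-1})$. Then we may take $\gamma=C\delta$. With $\alpha=c\delta^{\beta-1}$, (4) and (5) become

$$
\mathrm{RMSE}(e)^2\ge c\,\delta^{k+2\beta},\qquad
\max_u\mathrm{KL}(P_u\|Q_u)\le C\delta^{k+2\beta+2}.
$$

Choose $\delta$ so that the last expression equals $\varepsilon^2$. ∎

### A.2 Proof of Theorem 1

We use the Borsuk–Ulam theorem: every continuous odd map $S^j\to\mathbb R^j$ has a zero [12].

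*(a)* Let latents $1,\dots,k$ reverse on the intervals $I_i=[t_i^-,t_i^+]$. Parametrize $I_i$ by $\alpha\in[0,\pi]$. Multiplying $T_i$ by a positive continuous function gives a path $v_i(\alpha)$ with $v_i(\pi)=-v_i(0)$. Extend it continuously to the circle by $v_i(\alpha+\pi)=-v_i(\alpha)$. Every $v_i(\alpha)$ is then a nonzero scalar times some $T_i(t)$ with $t\in I_i$.

Fix any values of $z_{k+1},\dots,z_n$. We claim that they extend to a point of $\Sigma$ with $z_i\in I_i$ for $i\le k$. This is clear if their columns are dependent.

Otherwise, the quotient of $\mathbb R^{U-1}$ by the span of those columns has dimension $(n+k-1)-(n-k)=2k-1$. Use polar coordinates $(\rho_i,\alpha_i)$ on $(\mathbb R^2)^k$, and consider the map

$$
(\rho_i,\alpha_i)_{i\le k}\longmapsto\sum_{i\le k}\rho_i\,v_i(\alpha_i)\tag{6}
$$

into this quotient. It is continuous and odd, so it vanishes at a point of $S^{2k-1}$. Such a zero is a nontrivial linear dependence among the columns of $W$, which proves the claim.

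Thus a bounded part of $\Sigma$ projects onto $[-1,1]^{n-k}$. Lifting a grid shows that $\Sigma$ is $k$-thick.

*(b)* Take $i=1$, and fix $\zeta'=(z_2,\dots,z_n)\in[-1,1]^{n-1}$. The matrix $W$ is square. Expanding along its first column shows that $t\mapsto\det W(t,\zeta')$ is the derivative of a linear combination of the functions $\log(p_{u,1}/p_{0,1})$. That combination has equal limits at $\pm\infty$, so its derivative has a zero.

The closed sets $\{\zeta':\text{there is a zero with }|t|\le j\}$, $j\in\mathbb N$, therefore cover the cube. One of them has positive measure, so $\Sigma$ is $1$-thick.

In both cases Lemma 5(c) completes the proof. ∎

## Appendix B Proof of the Exact Rate

Let $\sigma$ be the smallest singular value of $W$. It is locally Lipschitz and vanishes exactly on $\Sigma$. We also regard it as a function of $z$.

### B.1 Geometry of the Degenerate Set

**Lemma 6.** *Let the model be regular, with $U=n+k$ and $k\ge1$. Let $B\subset\mathbb R^n$ be bounded.*

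*(a) For small $\delta$, $\operatorname{vol}\{\zeta\in B:\sigma(\zeta)\le\delta\}\le C\delta^k$.*

*(b) There is a $t_0>0$ with the following property. Each $\zeta\in B$ with $0<\sigma(\zeta)<t_0$ is the starting point of a continuous path $\zeta(t)$, $t\in[t_\zeta,t_0]$, such that*

$$
\sigma(\zeta)/\sqrt n\le t_\zeta\le\sigma(\zeta),\qquad
\sigma(\zeta(t))\ge t,\qquad
|\zeta(t)-\zeta|\le Ct\le1.
$$

*(c) If $\Sigma\ne\emptyset$, then $k\le n$ and $\Sigma$ is $k$-thick.*

**Proof.** *(a)* Consider $F(\zeta,y)=W(\zeta)y$ on $\mathbb R^n\times S^{n-1}$. At a zero of $F$, variations of $y$ span $\operatorname{im}W$. By (2), variations of $\zeta$ span the remaining directions. So $0$ is a regular value, and within a compact set $\{|F|\le C\delta\}$ has volume $O(\delta^{U-1})$.

Each $\zeta\in B$ with $\sigma(\zeta)\le\delta$ contributes a cap of vectors $y$ of measure at least $c\delta^{n-1}$ to this set. Fubini's theorem gives the bound $C\delta^{U-n}$.

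*(b)* Off $\Sigma$, define the smooth function $\tau=(\operatorname{tr}(W^\top W)^{-1})^{-1/2}$. It satisfies $\sigma/\sqrt n\le\tau\le\sigma$. For a singular value decomposition $W=\sum_j\sigma_j\ell_jy_j^\top$, differentiation gives

$$
d\tau=\langle A,dW\rangle,\qquad A=\sum_j(\tau/\sigma_j)^3\,\ell_jy_j^\top .
$$

In operator norm, $n^{-3/2}\le\|A\|\le1$, while $\|AW^\top\|$ and $\|W^\top A\|$ are at most $\tau$.

Suppose that $\tau\to0$ and $\nabla\tau\to0$ along a bounded sequence. Along a subsequence, the points converge to some $\zeta_*\in\Sigma$ and the matrices $A$ converge to some $A_*\ne0$. At $\zeta_*$ we have $A_*W^\top=0$ and $W^\top A_*=0$, so $A_*$ belongs to the target space of (2). It is also orthogonal to every $DW(\zeta_*)[y]$. This contradicts regularity.

Hence, for some $t_0$, we have $|\nabla\tau|\ge c$ wherever $0<\tau\le t_0$ within distance $2$ of $B$. Follow the vector field $\nabla\tau/|\nabla\tau|^2$ from $\zeta$, starting at time $t_\zeta=\tau(\zeta)$. Then $\tau(\zeta(t))=t$, and the speed is at most $1/c$. Taking $t_0\le c$ keeps the path within distance $1$ of $\zeta$.

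*(c)* Let $\ker W(\zeta_*)$ have dimension $j\ge1$. The target of (2) has dimension $j(k-1+j)\ge k$, so $k\le n$.

Choose an invertible $(n-j)\times(n-j)$ submatrix of $W(\zeta_*)$. Near $\zeta_*$, its Schur complement $S(\zeta)$ is a $(k-1+j)\times j$ matrix with $S(\zeta_*)=0$ and $\operatorname{rank}W=n-j+\operatorname{rank}S$. Regularity says that $S$ is a submersion at $\zeta_*$. The matrices of this size and of rank $j-1$ form a manifold of codimension $k$ whose closure contains $0$. Its preimage near $\zeta_*$ is a nonempty $(n-k)$-dimensional submanifold contained in $\Sigma$. ∎

### B.2 Proof of Theorem 2

The lower bounds follow from Lemmas 5 and 6(c). For the upper bounds, fix an admissible fit with divergences at most $\varepsilon^2$. Put $K_j=[-R-j,R+j]^d$, and apply Lemma 6 with $B=[-R-3,R+3]^n$.

Write $MF(z)$ for the supremum of the averages of $|F|$ over balls centered at $z$. The Hardy–Littlewood theorem states that $\|MF\|_2\le C\|F\|_2$ [13].

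**Step 1: A regression function.** Let $\hat K$ be a cube centered at $e(0)$ that contains $e(K_3)$, with side length depending only on $R,L,d$. Then $h(\hat K)$ lies in a fixed ball $D$.

The fitted ratios $\log(q_u/q_0)$ are functions of $e_s(z)$ alone. Clip them to a fixed interval containing the values of all the $r_u$ on $D$, and call the results $\hat r_u$. On $D$,

$$
|r_u(z_s)-\hat r_u(e_s(z))|\le C\big(|\sqrt{p_u}-\sqrt{q_u}|+|\sqrt{p_0}-\sqrt{q_0}|\big).
$$

If $q_u/p_u$ and $q_0/p_0$ both lie in $[\frac12,2]$, this follows from the mean value theorem. Otherwise the bracket is bounded below and the left side is bounded above.

Since $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(P\|Q)$, a change of variables gives

$$
\|r(h_s(\hat z))-\hat r(\hat z_s)\|_{L^2(\hat K)}\le C\varepsilon .
$$

By Fubini's theorem, a bound of the same order holds on some slice $\hat z_c=\hat z_c^0$ of $\hat K$. Define

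$$
\psi(\hat z_s)=h_s(\hat z_s,\hat z_c^0),\qquad
v(z)=\psi(e_s(z))-z_s,\qquad
\Delta(z)=|r(z_s+v(z))-r(z_s)|.
$$

The derivatives of $v$ of orders $1,\dots,\beta$ are bounded by $C$. The triangle inequality gives $\|\Delta\circ h\|_{L^2(\hat K)}\le C\varepsilon$, and therefore

$$
\|\Delta\|_{L^2(K_3)}\le C\varepsilon.\tag{7}
$$

The function $\Delta\circ h$ is $C$-Lipschitz on $\hat K$. So its supremum $\Delta_*$ on $\hat K$ tends to $0$ with $\varepsilon$, uniformly over fits. It remains to bound $\|v\|_{L^2(K)}$.

**Step 2: Control away from $\Sigma$.** By Taylor's theorem there is a $c_0>0$ such that, for $z\in K_3$,

$$
|y|\le2c_0\sigma(z)\quad\Longrightarrow\quad|r(z_s+y)-r(z_s)|\ge\tfrac12\sigma(z)|y|.\tag{8}
$$

We claim that, for small $\varepsilon$,

$$
z\in K_3\ \text{ and }\ \sigma(z)\ge t_0\quad\Longrightarrow\quad|v(z)|<c_0\sigma(z).\tag{9}
$$

The segment from $e(z)$ to $(e_s(z),\hat z_c^0)$ lies in $\hat K$. Along it, $h_s$ moves continuously from $z_s$ to $z_s+v(z)$, and $r\circ h_s$ stays within $2\Delta_*$ of $r(z_s)$. If (9) failed, then $|h_s-z_s|=c_0\sigma(z)$ at some point of the segment. By (8), this would force $2\Delta_*\ge c_0t_0^2/2$, which is false for small $\varepsilon$.

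**Step 3: A weighted bound.** We show that

$$
\sigma(z)|v(z)|\le C\,M(\Delta\mathbf 1_{K_3})(z)\qquad(z\in K_1).\tag{10}
$$

This is trivial when $\sigma(z)=0$. When $|v(z)|\le c_0\sigma(z)$, it follows from (8) and the continuity of $\Delta$.

In the remaining case, (9) gives $0<\sigma(z)<t_0$. Keep $z_c$ fixed, and follow the path of Lemma 6(b) from $z_s$. At its start $|v|>c_0\sigma$, and at its end $|v|<c_0\sigma$ by (9). So some point $z^*\in K_2$ on the path has $|v(z^*)|=c_0\sigma^*$, where $\sigma^*=\sigma(z^*)$. Lemma 6(b) and the Lipschitz bound on $v$ give

$$
|z-z^*|\le C\sigma^*,\qquad\sigma(z)\le\sqrt n\,\sigma^*,\qquad|v(z)|\le C\sigma^*.\tag{11}
$$

For a small constant $c_1$, the ball $B(z^*,c_1\sigma^*)$ lies in $K_3$, and on it

$$
\sigma\ge\tfrac34\sigma^*,\qquad\tfrac12c_0\sigma^*\le|v|\le\tfrac32c_0\sigma^*.
$$

Hence (8) applies throughout this ball and gives $\Delta\ge c(\sigma^*)^2$ there. By the first inequality in (11), the ball occupies a fixed fraction of a ball centered at $z$. So $M(\Delta\mathbf 1_{K_3})(z)\ge c(\sigma^*)^2$. The other two inequalities in (11) now prove (10).

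Combining (7), (10) and the maximal theorem yields

$$
\|\sigma v\|_{L^2(K_1)}\le C\varepsilon.\tag{12}
$$

If A3 holds, then $\sigma$ is bounded below on $K$, and (12) gives $\mathrm{RMSE}(e)\le C\varepsilon$.

**Step 4: Removing the weight.** Let $\delta$ be small. By (12), the set $\{\sigma\ge\delta\}$ contributes at most $C\varepsilon^2/\delta^2$ to $\|v\|_{L^2(K)}^2$. The set $\{\sigma=0\}$ is null by Lemma 6(a).

Take $z\in K$ with $0<\sigma(z)<\delta$. Lemma 6(b) at time $t=\delta$ gives a ball $B'\subset K_1$ of radius $c\delta$, within distance $C\delta$ of $z$, on which $\sigma\ge\delta/2$.

Let $J$ be the Taylor polynomial of $v$ at $z$ of degree $\beta-1$. On $B'$ we have $|v-J|\le C\delta^\beta$. Rescaling by $\delta$ and using the equivalence of norms on polynomials of bounded degree gives $|J(z)|\le C\operatorname{avg}_{B'}|J|$. Therefore

$$
|v(z)|\le C\delta^\beta+C\operatorname{avg}_{B'}|v|
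\le C\delta^\beta+\frac C\delta\,M(\sigma v\mathbf 1_{K_1})(z).
$$

Square this and integrate over $K\cap\{\sigma<\delta\}$. Lemma 6(a), the maximal theorem and (12) give

$$
\|v\|_{L^2(K)}^2\le C\big(\delta^{k+2\beta}+\varepsilon^2\delta^{-2}\big).
$$

The choice $\delta^{k+2\beta+2}=\varepsilon^2$ yields $\mathrm{RMSE}(e)\le C\varepsilon^{\theta_k}$. ∎

## Appendix C Proofs for Location–Scale Shifts

### C.1 Proof of Theorem 3

If $U\le n$, then $W$ has fewer than $n$ rows, so A3 fails. Lemma 5(b) and the trivial bound $\omega\le R\sqrt n$ give $\omega\asymp1$. Assume from now on that $U\ge n+1$.

We use parametric transversality [11]. If a smooth map $F(\zeta,\lambda)$ is a submersion and $Z$ is a submanifold of its target, then $F(\cdot,\lambda)$ is transversal to $Z$ for almost every $\lambda$.

**Almost every design is regular.** The $(u,i)$ entry of $W$ is

$$
a_{0i}\varphi_i(a_{0i}z_i+b_{0i})-a_{ui}\varphi_i(a_{ui}z_i+b_{ui}).
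$$

The parameters $(a_{ui},b_{ui})$, $u\ge1$, occur in no other entry. The gradient with respect to them is $-(\varphi_i+a_{ui}z_i\varphi_i',\ a_{ui}\varphi_i')$, which is nonzero by L2. So $W$ is a submersion as a function of $z_s$ and the design. Parametric transversality, applied to the finitely many manifolds of fixed rank, gives regularity for almost every design.

Theorem 2 now settles the case $U\ge2n+1$. For $n+1\le U\le2n$, it remains to show that $\Sigma\ne\emptyset$ for almost every design.

**The case $U=2n$.** By L3,

$$
(1+t^2)^{(1-\nu_i)/2}\,T_i(t)\longrightarrow\pm c_i^\pm T_i^\infty\quad(t\to\pm\infty),\qquad
T_i^\infty=\big(a_{0i}^{\nu_i}-a_{ui}^{\nu_i}\big)_{u=1}^{U-1}.
$$

Each rescaled column is thus continuous on $[-\infty,\infty]$ and reverses between the endpoints. Applying the Borsuk–Ulam theorem to (6), with $k=n$, gives a point of $[-\infty,\infty]^n$ at which these columns are dependent.

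We show that this point is finite for almost every design. For a nonempty set $I\subset\{1,\dots,n\}$, let $W^I$ be $W$ with column $i$ replaced by $T_i^\infty$ for each $i\in I$. It depends on fewer than $n$ latent coordinates. It is still a submersion in the design, because $\nu_i>0$.

The $(2n-1)\times n$ matrices of rank less than $n$ form a finite union of manifolds of codimension at least $n$. A map from fewer than $n$ dimensions that is transversal to them must miss them. So, for almost every design, every $W^I$ has full column rank everywhere. The dependent point therefore has no infinite coordinate, and it lies in $\Sigma$.

**The case $U<2n$.** By Fubini's theorem, almost every design with $U$ domains extends to a design with $2n$ domains whose degenerate set is nonempty. Deleting the added rows of $W$ preserves a dependence among its columns. ∎

### C.2 Proof of Corollary 3.1

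*(a)* Let $e$ be the fit of Lemma 5 with a single ball, centered over a point of $\Sigma$. Take $y$ in the kernel there and $\alpha=c\delta^{\beta-1}$. For small $\delta$, both $g_0=\mathrm{id}$ and $g_1=e^{-1}$ belong to $\mathcal G$ and preserve $K$.

By (5), with $\gamma=C\delta$ and $V\asymp\delta^d$, the laws of one observation under $g_0$ and $g_1$ have divergence at most $C\delta^{2\beta+d+2}$. Take $\delta=cN^{-1/(2\beta+d+2)}$ with $c$ small. Pinsker's inequality then bounds the total variation distance between the two sample laws by $1/2$.

As a function of the observation $\mathbf x$, the changing block is $\mathbf x_s$ under $g_0$ and $e_s(\mathbf x)$ under $g_1$. Their difference $G$ is supported in a ball of radius $C\delta$, and $\sup|G|\ge c\delta^\beta$. Apply Lemma 4, in the supremum norm, to $G$ and the encoder $\hat g^{-1}$. It shows that, for every $\hat g\in\mathcal G$, the uniform errors under $g_0$ and $g_1$ sum to at least $c'\delta^\beta$.

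So the two events on which the respective errors are at least $c'\delta^\beta/2$ cover the sample space. Their probabilities, under $g_0$ and $g_1$ respectively, sum to at least $1/2$.

*(b)* The domain posterior is

$$
\pi_g(\mathbf x)=\operatorname{softmax}\big(0,\ r((g^{-1})_s(\mathbf x))\big).
$$

On any fixed cube, its derivatives up to order $\beta$ are bounded, and the density of $\mathbf x$ is bounded above and below. These bounds are uniform over $\mathcal G$.

Under these conditions, piecewise polynomial least squares on cells of side $b$, applied to the domain indicators, has uniform error at most

$$
C\Big(b^\beta+\sqrt{\log N/(Nb^d)}\Big)
$$

with probability tending to one, provided $b\to0$ and $Nb^d/\log N\to\infty$. This is the standard regression bound (see [14]). Balancing the terms gives $\eta_N=C(\log N/N)^{\beta/(2\beta+d)}$.

Use a sufficiently large fixed cube. From a fixed countable dense subfamily of $\mathcal G$, return the first $\hat g$ whose posterior is within $2\eta_N$ of this estimate on the cube, or the identity if there is none. On the event above such a $\hat g$ exists, and $\pi_{\hat g}$ is within $3\eta_N$ of $\pi_g$.

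Both posteriors are bounded away from zero on the cube. With $e=\hat g^{-1}\circ g$, it follows that $|r(z_s)-r(e_s(z))|\le C\eta_N$ on the ball $D$ of Step 1, where $L$ is replaced by $L^2$. Any choice of slice in Step 1 then gives $\Delta_*\le C\eta_N$. Since A3 holds, we may take $t_0\le\min_{K_3}\sigma$. Now (9) and (8) give $\sup_K|v|\le C\eta_N$. ∎

## Appendix D Related Works

### D.1 Identification

The model, the condition A3 and the regression metric come from Li et al. [1], the closest earlier work. Their subspace theorem concerns exact fits under A3 and is consistent with our results. The count $2n+1$ comes from the second-order condition of Hyvärinen et al. [3], which Kong et al. [2] brought to domain adaptation. Ng et al. [6] develop subspace identification for the Markov blanket of the label. Wendong et al. [5] prove that a certain number of single-node interventions is necessary for exact identification.

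Counterexamples built from measure-preserving maps, including radius-dependent rotations, go back to Hyvärinen and Pajunen [4]. Lemma 5(b) is a direct use of that idea and is included for completeness.

Quantitative guarantees for nonlinear ICA have been obtained under a nonsingular variability matrix [7], under curvature of the training objective [8], and for nearly isometric mixing [9, 10]. We know of no earlier result that gives the exponents $\theta_k$ or shows that the first-order condition A3 can itself require $2n+1$ domains.

### D.2 Geometric and Analytic Tools

The fact that $2n$ generic functions of $n$ variables form an immersion is Whitney's dimension count [11]. It explains why $2n+1$ domains suffice. It does not make them necessary, since $\mathbb R^n$ immerses in itself. Necessity comes from the reversal of the score contrasts.

Equivariant obstructions to linear independence are familiar from the theory of $k$-regular maps [15]. Studying estimation through a modulus of continuity follows Donoho and Liu [16]. The path and maximal-function argument of Appendix B adapts the chaining method used for Poincaré inequalities on John domains [17].
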